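# QUADRATIC CONDITIONS FOR A STRONG MINIMUM OF BROKEN EXTREMALS IN PROBLEMS WITH WEAKLY SINGULAR INTEGRAL EQUATIONS ON A VARIABLE TIME INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear Volterra control systems with smooth or weakly singular power kernels on a nonfixed time interval. There are endpoint constraints and a compact, locally polyhedral control set, but no pure state constraints. For a piecewise continuous control whose Lagrange multiplier is unique and normal, we prove three necessary conditions for a strong minimum: the maximum condition, a sign condition at each jump, and the nonnegativity of a quadratic form. Under the strengthened Legendre condition, their strict versions are sufficient, and they are equivalent to growth of the cost of an explicit order. Under the same assumptions, if the first two conditions are strict, every extended weak minimum is a strong one. An example shows that the bang-bang sufficient conditions known for differential equations are false for singular kernels.

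*2020 Mathematics Subject Classification.* Primary: 49K21; Secondary: 49K30, 45D05, 26A33.

*Key words and phrases.* Volterra equation, fractional system, broken extremal, bang-bang control, strong minimum, extended weak minimum, second-order conditions, change of time.

## 1. Introduction

For ordinary differential equations (ODEs), the local optimality of an extremal with finitely many control jumps, a *broken extremal*, is well understood. Osmolovskii's theory [15, 17] gives three necessary conditions for a strong minimum: the maximum condition, an inequality $D^k(H)\ge0$ for the slope of the switching function at each jump, and the nonnegativity of a quadratic form. Their strengthened versions are sufficient. For bang-bang controls the form reduces to a Hessian in the switching times [3, 17]. See also [2, 6, 9].

Much less is known for Volterra equations. Bonnans, de la Vega and Dupuis [5] obtained second-order conditions for a weak minimum, for smooth kernels on a fixed interval. Dmitruk and Osmolovskii [11, 12] treated smooth kernels on a variable interval. They derived first-order conditions for an *extended weak minimum*, and asked in [12] for a theory as complete as that for ODEs, covering strong minima as well. For singular kernels, which include Caputo systems, maximum principles were proved in [4, 14, 16], and second-order necessary conditions in [7, 13]. Bourdin and Ferreira [7] name sufficient conditions as the next problem. We know of no second-order sufficient conditions for a strong minimum of a broken extremal of a nonlinear Volterra system.

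For a kernel $(t-s)^{\alpha-1}$ with $\alpha<1$, the classical scheme breaks down. In general the switching function has a cusp of order $\alpha$ at a jump, so that $D^k(H)=\infty$. Shifting the jump by $\xi$ then produces a Weierstrass integral of order $|\xi|^{1+\alpha}$. Yet the cost is a $C^2$ function of $\xi$. Thus the positive term on which the usual sufficiency proofs rest is cancelled, to leading order, by the interaction of the variation with itself.

In this paper we construct a theory for such problems. Theorems 4.1 and 4.2 give necessary and sufficient conditions that differ only in strictness. The slope $D^k(H)$ is replaced by a new *corner number*, and the quadratic form is obtained from a change of time. For nonlinear systems with additive control, the corner number changes its nature at $\alpha=1/2$. Theorem 4.3 shows that the extended weak minimum of [12] is a strong minimum, even if the quadratic form is degenerate, provided the maximum and corner conditions are strict.

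Sufficiency uses the strengthened Legendre condition, which is void for bang-bang controls. Necessity and Theorem 4.3 use uniqueness of the multiplier. We do not treat abnormal extremals, pure state constraints or singular arcs.

The change of time, acting on both time arguments of the kernel, comes from [11, 12]. Replacing competitors by solutions of auxiliary problems and proving their regularity is an idea of Brezis and Nirenberg [8], also used in geometric problems [1, 10]. The main new step is Lemma 6.1, which estimates the switching function across a zone where the control may oscillate arbitrarily.

Sections 2 and 3 introduce Problem A and its fixed-time version, Problem B. The results are stated in Section 4, and Section 5 collects auxiliary facts. In Section 6 we analyze the switching function, and in Section 7 we replace strong variations by weak ones. Section 8 completes the proofs and ends with comments on the corner condition and on mixed constraints.

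## 2. Optimal control problem with weakly singular integral equations on a variable time interval (Problem A)

Consider the control system

$$x(t)=x(t_0)+\int_{t_0}^tF(t,s,x(s),u(s))\,ds,\qquad u(t)\in U,\quad t\in[t_0,t_1],\tag{1}$$

with a continuous state $x(t)\in\mathbb R^n$, a measurable control $u$, and a kernel

$$F(t,s,x,u)=\sum_{i=1}^{d(F)}(t-s)^{\alpha_i-1}f_i(t,s,x,u),\qquad 0<\alpha=\alpha_1<\dots<\alpha_{d(F)}\le1.\tag{2}$$

For $\alpha=1$ this is the system of [12]. For $\alpha<1$ it includes Caputo systems, possibly with different orders in different components, together with integral costs. *Problem A* is

$$J=\varphi_0(p)\to\min,\qquad \varphi_i(p)\le0\ \ (i=1,\dots,d(\varphi)),\qquad \eta(p)=0,\tag{3}$$

where $p=(t_0,x(t_0),t_1,x(t_1))$ and $\eta$ takes values in $\mathbb R^{d(\eta)}$. All $f_i,\varphi_i,\eta$ are of class $C^2$. A *process* is a solution of (1). It is *admissible* if it satisfies the constraints in (3).

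The set $U\subset\mathbb R^{d(u)}$ is compact and *locally polyhedral*: near each of its points, in a suitable $C^2$ chart, it coincides with a convex polytope. Finite sets, polytopes and balls have this property.

We also use *relaxed controls*, that is, measurable families $\nu_s$ of probability measures on $U$ [18]. We write $g(\nu_s)=\int g\,d\nu_s$.

Fix an admissible process $w^0=(x^0,u^0)$ on $[0,T]$, with endpoints $p^0$ and cost $J^0$. **We assume throughout that $u^0$ is piecewise continuous.** We take it right continuous, with jumps at the *corners* $0<\tau_1<\dots<\tau_N<T$, where $N\ge0$. Put $\tau_0=0$, $\tau_{N+1}=T$ and $u_k^\pm=u^0(\tau_k\pm0)$.

Cut $[0,T]$ into finitely many closed intervals, on each of which $u^0$, extended by its one-sided limits, is continuous and stays in one chart. Derivatives in $u$ and sums $u^0(s)+v$ refer to this chart. Denote its polytope by $P(s)$, and the tangent cone to $P(s)$ at $u^0(s)$ by $\mathcal T(s)$. A condition imposed for all $s$ is meant for both one-sided values at the cutting points.

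**Definition 2.1.** The process $w^0$ provides a *strong minimum* if, for some $\varepsilon>0$, we have $J\ge J^0$ for all admissible processes with

$$|t_0|<\varepsilon,\qquad |t_1-T|<\varepsilon,\qquad \sup_t|x(t)-x^0(t)|<\varepsilon .$$

Here states are extended by constants outside their intervals. If relaxed processes are also allowed to compete, we speak of a *relaxed strong minimum*.

**Definition 2.2** ([12])**.** The process $w^0$ provides an *extended weak minimum* if, for some $\varepsilon>0$, we have $J\ge J^0$ for every admissible process that admits a Lipschitz bijection $\rho:[0,T]\to[t_0,t_1]$ for which $\rho(t)-t$, $\dot\rho-1$, $x\circ\rho-x^0$ and $u\circ\rho-u^0$ are less than $\varepsilon$ in $L_\infty$.

Finally, we need a weight describing the singularity at the terminal time. Fix a matrix $\Pi$ and a number $\alpha_*\in\{\alpha_i\}$ such that the endpoint functions depend on $x(t_1)$ only through $\Pi x(t_1)$, and $\Pi f_i\equiv0$ whenever $\alpha_i<\alpha_*$. Put

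$$\omega(s)=(T-s)^{\alpha_*-1}.$$

The choice $\Pi=I$, $\alpha_*=\alpha$ is always possible. For an ordinary integral cost with a free right end one takes $\omega=1$.

## 3. Problem B on a fixed time interval

Fix $C^\infty$ functions $\theta_0,\dots,\theta_{N+1}$ on $[0,T]$ such that $\theta_k=1$ near $\tau_k$ and $\theta_k=0$ near the other $\tau_j$. For small $\xi\in\mathbb R^{N+2}$ put $\rho(t)=t+\sum_k\xi_k\theta_k(t)$ and

$$F^\xi(t,s,x,u)=\dot\rho(s)F(\rho(t),\rho(s),x,u)=\sum_i(t-s)^{\alpha_i-1}f_i^\xi(t,s,x,u),\tag{4}$$

where

$$f_i^\xi=\Big(\frac{\rho(t)-\rho(s)}{t-s}\Big)^{\alpha_i-1}\dot\rho(s)\,f_i(\rho(t),\rho(s),x,u).$$

The difference quotient is smooth and positive on $[0,T]^2$. Hence $f_i^\xi$ is of class $C^2$ in all variables, *including $\xi$*.

*Problem B* is problem (3) for the system

$$x(t)=x(0)+\int_0^tF^\xi(t,s,x(s),u(s))\,ds,\qquad t\in[0,T],\tag{5}$$

with $p=(\xi_0,x(0),T+\xi_{N+1},x(T))$. Its processes are determined by pairs $(z,u)$ or $(z,\nu)$, where $z=(\xi,\,x(0)-x^0(0))$.

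Each of them represents a process of Problem A in the new time. Conversely, each process of Problem A with $(t_0,t_1)$ near $(0,T)$ has such representations, in which the small numbers $\xi_1,\dots,\xi_N$ can be chosen freely. A *weak minimum in Problem B* is a local minimum with respect to $|z|+\|u-u^0\|_\infty$.

To a process $(z,\nu)$ and a vector $\psi_1$ in the row space of $\Pi$ we assign the *Pontryagin function*

$$H(s,x,u,\xi)=\psi_1F^\xi(T,s,x,u)+\int_s^T\pi(t)F^\xi(t,s,x,u)\,dt,\tag{6}$$

where $\pi$ solves the linear adjoint equation

$$\pi(s)=H_x(s,x(s),\nu_s,\xi).\tag{7}$$

Put $\psi(s)=\psi_1+\int_s^T\pi\,dt$, so that $-\dot\psi=H_x$. For $\alpha=1$ and $\xi=0$, integration by parts turns (6) into the modified Pontryagin function of [12]. By Lemma 5.1 below, $h=H/\omega$ is continuous up to $s=T$.

For a tuple $\lambda=(\lambda_0,\dots,\lambda_{d(\varphi)},\lambda_\eta)$ put $l=\sum\lambda_i\varphi_i+\lambda_\eta\eta$, and let $H$ correspond to $w^0$ and $\psi_1=-l_{x_1}(p^0)$. It depends linearly on $\lambda$. Omitted arguments are taken along $w^0$; for example, $H(s,u)=H(s,x^0(s),u,0)$. Let $\Lambda$ be the cone of all $\lambda$ satisfying the stationarity conditions

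$$\begin{gathered}
\lambda_i\ge0\ \ (i\ge0),\qquad \lambda_i\varphi_i(p^0)=0\ \ (i\ge1),\qquad \psi(0)=l_{x_0},\\
\int_0^TH_\xi\,\bar\xi\,ds=l_{t_0}\bar\xi_0+l_{t_1}\bar\xi_{N+1}\quad\text{for all }\bar\xi,\\
H_u(s)v\le0\quad\text{for a.e. }s\text{ and all }v\in\mathcal T(s).
\end{gathered}\tag{8}$$

The second line plays the role of the conditions on $\psi_t$ in [12].

**Assumption N.** $\Lambda$ is the ray generated by a tuple $\lambda^0$ with $\lambda_0^0=1$.

## 4. Quadratic conditions in Problem A

Fix $\lambda^0\in\Lambda$ with $\lambda_0^0=1$. From now on, $l$, $H$ and $h$ without further indication refer to $\lambda^0$.

**The corner numbers.** Put $f(s,x,u)=f_1(s,s,x,u)$. At a corner $\tau_k$, the superscripts $\pm$ denote values at $(\tau_k,x^0(\tau_k),u_k^\pm)$, and $[g]=g^+-g^-$. The *switching function* is

$$\sigma_k(s)=H(s,u_k^+)-H(s,u_k^-).$$

Call the system *separated* if every $f_i$ is the sum of a function of $(t,s,x)$ and a function of $(t,s,u)$. Call it *linear* if, in addition, the first summands are affine in $x$. Define a modulus $m(\ell)$, with $m(0)=0$, and the corner numbers $\kappa_k$ as follows.

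| Case | System | $m(\ell)$ | $\kappa_k$ |
|---|---|---|---|
| I | $\alpha<1$, not separated | $\ell^\alpha$ | $[H_x][f]$ |
| II | $\alpha<\frac12$, separated, not linear | $\ell^{2\alpha}$ | $H_{xx}([f],[f])$ |
| III | $\alpha=\frac12$, separated, not linear | $\ell\log(2+1/\ell)$ | $H_{xx}([f],[f])$ |
| IV | $\alpha<1$, separated, and either linear or $\alpha>\frac12$ | $\ell$ | $\dot\sigma_k(\tau_k)$ |
| V | $\alpha=1$ | $\ell$ | $H_x^+f^--H_x^-f^++[H_x]R+[S]$ |

The derivative in Case IV exists by Lemma 6.1. In Case V,

$$R=\int_0^{\tau_k}F_t(\tau_k,s,x^0(s),u^0(s))\,ds$$

is the memory term of [12], and $S^\pm$ is the right-hand side of (6) with $F^\xi$ replaced by the partial derivative $F_s$. For ODEs, Case V gives the number $D^k(H)$ of [15].

**The quadratic form.** Let $y=(\bar z,v)$, where $\bar z=(\bar\xi,\bar x_0)$, $v\in L_2(\omega\,ds)$, and $\|y\|^2=|\bar z|^2+\int\omega|v|^2ds$. Define $\bar x$ by

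$$\bar x(t)=\bar x_0+\int_0^t\big(F_x\bar x+F_uv+F_\xi\bar\xi\big)\,ds,\tag{9}$$

and put $\bar p=(\bar\xi_0,\bar x_0,\bar\xi_{N+1},\bar x(T))$. Of $\bar x(T)$ only $\Pi\bar x(T)$ is used; it is defined by applying $\Pi$ to the integrand of (9) at $t=T$. With $\theta=\sum\bar\xi_k\theta_k$, the derivatives of (4) at $\xi=0$ are

$$F_\xi\bar\xi=\dot\theta(s)F+\theta(t)F_t+\theta(s)F_s,$$

$$F_{\xi\xi}(\bar\xi,\bar\xi)=2\dot\theta(s)\big(\theta(t)F_t+\theta(s)F_s\big)+\theta(t)^2F_{tt}+2\theta(t)\theta(s)F_{ts}+\theta(s)^2F_{ss}.$$

Both sums are $O((t-s)^{\alpha-1})$, although their separate terms need not be integrable. Put

$$\Omega(y)=l''(\bar p,\bar p)-\int_0^TH''\big((\bar x,v,\bar\xi),(\bar x,v,\bar\xi)\big)\,ds,\tag{10}$$

where $H''$ is the Hessian in $(x,u,\xi)$.

Let $\mathcal T_0(s)=\{v\in\mathcal T(s):h_u(s)v=0\}$. The *critical cone* $\mathcal C$ consists of all $y$ such that $v(s)\in\mathcal T_0(s)$ a.e., $\eta'\bar p=0$, and

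$$\varphi_i'\bar p\le0,\qquad \lambda_i^0\,\varphi_i'\bar p=0\qquad\text{for all active }i\ge1 .$$

**The conditions.** The necessary conditions are:

a) $u^0(s)$ maximizes $h(s,\cdot)$ over $U$ for all $s\in[0,T]$;

b) $\kappa_k\ge0$ for $k=1,\dots,N$;

c) $\Omega\ge0$ on $\mathcal C$.

Their strict versions are:

a⁺) for every $s\in[0,T]$, the maximizers of $h(s,\cdot)$ over $U$ are exactly the one-sided limits of $u^0$ at $s$;

b⁺) $\kappa_k>0$ for $k=1,\dots,N$;

c⁺) $\Omega>0$ on $\mathcal C\setminus\{0\}$.

We also use the *strengthened Legendre condition*:

L) for every $s\in[0,T]$, $h_{uu}(s)$ is negative definite on the linear hull of $\mathcal T_0(s)$.

**The order of growth.** Take $\varepsilon_0>0$ small and put $I_k=[\tau_k-\varepsilon_0,\tau_k+\varepsilon_0]$, so that $\rho(s)=s+\xi_k$ on $I_k$. Choose continuous functions $\zeta_k:U\to[0,1]$ such that $\zeta_k=0$ near the closure of $u^0([\tau_k-\varepsilon_0,\tau_k))$ and $\zeta_k=1$ near $u^0([\tau_k,\tau_k+\varepsilon_0])$. A process of Problem B is *balanced* if

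$$\int_{I_k}\zeta_k(\nu_s)\,ds=\varepsilon_0,\qquad k=1,\dots,N.\tag{11}$$

Thus in the new time its control switches at $\tau_k$ on average. This is only a way of choosing the free parameters $\xi_1,\dots,\xi_N$ (Lemma 5.2). Controls uniformly close to $u^0$ satisfy (11) automatically.

Let $\tilde u_k(s)=u_k^+$ for $s<\tau_k$ and $\tilde u_k(s)=u_k^-$ for $s\ge\tau_k$. Put

$$\begin{aligned}
\Gamma(s,u)&=\min\Big\{|u-u^0(s)|^2,\ \min_k\big(|u-\tilde u_k(s)|^2+m(|s-\tau_k|)\big)\Big\},\\
\gamma(z,\nu)&=|z|^2+\int_0^T\omega(s)\Gamma(s,\nu_s)\,ds .
\end{aligned}\tag{12}$$

The function $\Gamma$ is continuous and vanishes exactly on the closure of the graph of $u^0$. It equals $|u-u^0(s)|^2$ when the latter is small. Therefore $\gamma(z_j,\nu_j)\to0$ means that $z_j\to0$ and $\nu_j\to u^0$ in measure.

We say that *$\gamma$-growth* holds if there are $c,\delta>0$ such that

$$J-J^0\ge c\gamma\quad\text{for all admissible balanced relaxed processes with }\gamma\le\delta.\tag{13}$$

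The main results are the following.

**Theorem 4.1.** *Let Assumption N hold. If $w^0$ provides a strong minimum in Problem A, then a), b) and c) hold. Condition c) is necessary already for an extended weak minimum.*

**Theorem 4.2.** *Let $\lambda^0\in\Lambda$, with $\lambda_0^0=1$, satisfy L).*

*(i) Conditions a⁺), b⁺), c⁺) imply $\gamma$-growth and a strict relaxed strong minimum in Problem A.*

*(ii) Under Assumption N, $\gamma$-growth implies a⁺), b⁺), c⁺).*

**Theorem 4.3.** *Let Assumption N and conditions L), a⁺), b⁺) hold. Then the following properties of $w^0$ are equivalent: a weak minimum in Problem B; an extended weak minimum in Problem A; a strong minimum; a relaxed strong minimum.*

For bang-bang controls the result is finite-dimensional. Let $F$ be affine in $u$, let the control set be a polytope, and let $u^0$ take values at its vertices. We take for $U$ the set of vertices. Then L) is void, and every control with values in the polytope is the barycenter of a relaxed control on $U$.

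Near $w^0$ in the weak sense, Problem B is now the *induced problem* in the variables $t_0$, $t_1$, $x(t_0)$ and the switching times. By (4), its data are of class $C^2$. The cone $\Lambda$ consists of its Lagrange multipliers, and $\Omega$ is the Hessian of its Lagrange function (see (16) and (25)).

**Corollary 4.4.** *In this setting, let Assumption N, a⁺) and b⁺) hold. Then $w^0$ provides a strong minimum among all controls with values in the polytope if and only if it provides a local minimum in the induced problem.*

## 5. Auxiliary facts about Problem B

Only states near $x^0$ matter. We may therefore alter the $f_i$ for large $|x|$ and assume that they are bounded together with their first two derivatives. Separatedness and linearity will be used only near the range of $x^0$.

Put $K_i(r)=r^{\alpha_i-1}$ for $r>0$ and $K_i(r)=0$ for $r\le0$. Let $K=K_1$ and $\mathcal Ig(t)=\int_0^tK(t-s)g(s)\,ds$. The Neumann series shows that a Volterra kernel bounded by $CK(t-s)$ has a resolvent bounded by $C'K(t-s)$.

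Hence (5) has a unique solution for every $(z,\nu)$, and these solutions are uniformly Hölder continuous with exponent $\alpha$. Relaxed controls form a weak\* compact metrizable set [18]. By the Arzelà–Ascoli theorem and uniqueness, the state depends continuously on $(z,\nu)$. By the implicit function theorem, the dependence is $C^2$ on finite-dimensional polytopes of pairs $(z,\nu)$, or of pairs $(z,u^0+v)$ with $\|v\|_\infty$ small.

We shall often use the identity

$$\int_s^T\omega(t)K(t-s)\,dt=\mathrm B(\alpha,\alpha_*)\,(T-s)^\alpha\,\omega(s).\tag{14}$$

**Lemma 5.1.** *We have $|\pi|\le C|\psi_1|\,\omega$, uniformly over processes. The function $h=H/\omega$ and its derivatives in $(x,u,\xi)$ of order at most two are continuous for $s\in[0,T]$.*

*Let $\gamma(z_j,\nu_j)\to0$ and $\psi_{1,j}\to\psi_1$. Then $x_j\to x^0$ uniformly, $\pi_j\to\pi$ in $L_1$, and $h_j\to h$ uniformly, together with these derivatives. Here $\pi,h$ correspond to $w^0$ and $\psi_1$.*

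**Proof.** By the choice of $\Pi$, the first term of (6) is $\omega$ times a continuous function. The resolvent estimate and (14) give the bound for $\pi$. The second term of (6) is then continuous for $s<T$ and is $O((T-s)^\alpha\omega(s))$. The same holds for its derivatives.

The convergence of $x_j$ was noted above. The difference $\pi_j-\pi$ solves a Volterra equation whose kernel is $O(K(t-s))$, and whose free term is $O(\omega)$ and tends to zero in measure. So $\pi_j\to\pi$ in $L_1$. For $s$ bounded away from $T$ and small $\varepsilon$,

$$\int_s^T|\pi_j-\pi|\,K(t-s)\,dt\le C\varepsilon^\alpha+\varepsilon^{\alpha-1}\|\pi_j-\pi\|_1 .$$

Near $T$ this integral is $O((T-s)^\alpha\omega(s))$. This proves the convergence of $h_j$ and of its derivatives. ∎

Fix $\psi_1$ and $\pi$ in (6). By Fubini's theorem, *every* process of Problem B satisfies

$$\int_0^TH(s,x(s),\nu_s,\xi)\,ds=\psi_1x(T)-\psi(0)x(0)+\int_0^T\pi x\,ds.\tag{15}$$

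Let $l$ be any $C^1$ endpoint function depending on $x(T)$ through $\Pi x(T)$, and let $H$ correspond to a process $(z,\nu)$ and to $\psi_1=-l_{x_1}(p)$. Differentiating (15) and using (7), we find that the derivative of $l(p)$ in a direction $(\bar z,\bar\nu)$ is

$$(l_{x_0}-\psi(0))\bar x_0+l_{t_0}\bar\xi_0+l_{t_1}\bar\xi_{N+1}-\int_0^T\big(H_\xi\bar\xi+H(s,x(s),\bar\nu_s,\xi)\big)\,ds.\tag{16}$$

For a variation $v$ of an ordinary control, the last summand becomes $H_uv$.

Define the *Weierstrass function* and the associated functional by

$$e(s,u)=H(s,u^0(s))-H(s,u),\qquad E(z,\nu)=|z|^2+\int_0^Te(s,\nu_s)\,ds .$$

Under a⁺), the relations $E\to0$ and $\gamma\to0$ are equivalent.

**Lemma 5.2.** *(i) If $\gamma(z_j,\nu_j)\to0$, then for large $j$ the same processes of Problem A have balanced representations, again with $\gamma\to0$.*

*(ii) Under a⁺), every sequence of relaxed processes of Problem A converging to $w^0$ in the sense of Definition 2.1 has, for large $j$, balanced representations with $\gamma\to0$.*

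**Proof.** (i) Changes of time tending to the identity in $C^1$ preserve convergence in measure to $u^0$. Let $\tilde\nu_j$ be the control in the original time. The left side of (11) equals $\int_{I_k+\xi_k}\zeta_k(\tilde\nu_{j,s})\,ds$. This is a continuous function of $\xi_k$ alone, and for small $\xi_k$ it converges to $\varepsilon_0+\xi_k$. The intermediate value theorem gives solutions $\xi_{k,j}\to0$ of (11).

(ii) First take the representations with $\xi_1=\dots=\xi_N=0$. Then $z_j\to0$ and $x_j\to x^0$ uniformly. Apply (15), with the function $H$ of $w^0$, to these processes and to $w^0$. Subtraction gives $\int e(s,\nu_{j,s})\,ds\to0$. So $\gamma\to0$, and (i) applies. ∎

The next multiplier rule is standard. We include its proof because we shall refer to the construction.

**Lemma 5.3.** *Let $Q$ be a convex subset of a vector space, and let $G=(G_0,\dots,G_d,G_\eta)$ be a finite-dimensional map that is $C^1$ on every polytope in $Q$. Suppose that, on each polytope containing $q^0$, this point is a local solution of the problem*

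$$G_0\to\min,\qquad G_i\le0\ \ (i\ge1),\qquad G_\eta=0 .$$

*Then there is $\lambda\ne0$ with $\lambda_i\ge0$ for $i\ge0$, $\lambda_iG_i(q^0)=0$ for $i\ge1$, and $\lambda G'(q^0)(q-q^0)\ge0$ for all $q\in Q$.*

*Suppose also that $G$ is $C^2$ on polytopes, $q^0+y\in Q$, $G_\eta'y=0$, and $G_i'y\le0$ for $i=0$ and all active $i$. Then $\lambda$ can be chosen so that, in addition, $\lambda G''(y,y)\ge0$.*

**Proof.** Discard the inactive constraints and assume $G(q^0)=0$. For the first assertion take $y=0$. Consider the translated convex cone

$$\mathcal D=\big\{\tfrac12G''(y,y)+G'y'+(b,0):\ y'\in\mathbb R_+(Q-q^0),\ b\in\mathbb R_+^{1+d}\big\}.$$

If $0\notin\operatorname{int}\mathcal D$, separation gives the required $\lambda$.

Otherwise $\mathcal D$ contains a set $\{(-\delta,\dots,-\delta)\}\times\Sigma$, where $\delta>0$ and $\Sigma$ is a simplex with $0$ in its interior. Choose $y'$ at the vertices of $\Sigma$ and extend it affinely to $y'(\varsigma)$, $\varsigma\in\Sigma$. For small $\varepsilon$, the points $q_\varepsilon(\varsigma)=q^0+\varepsilon y+\varepsilon^2y'(\varsigma)$ lie in one polytope in $Q$. Uniformly in $\varsigma$,

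$$\varepsilon^{-2}G_\eta(q_\varepsilon(\varsigma))=\varsigma+o(1),\qquad \varepsilon^{-2}G_i(q_\varepsilon(\varsigma))\le-\delta+o(1).$$

Brouwer's theorem gives $\varsigma$ with $G_\eta(q_\varepsilon(\varsigma))=0$. This contradicts minimality. ∎

**Lemma 5.4.** *Let L) hold.*

*(i) There are subspaces $L(s)$, piecewise constant in $s$, and constants $c,C>0$ such that*

$$-h_{uu}(s)(v,v)\ge c|v|^2\ \text{ on }L(s),\qquad \operatorname{dist}(v,L(s))\le C|h_u(s)v|\ \text{ on }\mathcal T(s).\tag{17}$$

*(ii) $e(s,u)\ge c\,\omega(s)|u-u^0(s)|^2$ for $u\in U$ in a uniform neighborhood of $u^0(s)$.*

*(iii) There is $\varepsilon>0$, independent of $s$, with the following property. A function on $U$ that is $\varepsilon$-close to $h(s,\cdot)$ in $C^2$ on the $\varepsilon$-ball about $u^0(s)$ has at most one maximizer in this open ball.*

**Proof.** Fix $s_*$. Let $P_*$ be the face of $P=P(s_*)$ on which the linear functional $h_u(s_*)$ is maximal. Its direction space $L_*$ is the linear hull of $\mathcal T_0(s_*)$. Every linear functional close to $h_u(s_*)$ attains its maximum over $P$ only on $P_*$. In particular, by (8), $u^0(s)\in P_*$ for $s$ near $s_*$ in the same interval of the partition.

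For these $s$, the form $-h_{uu}(s)$ is uniformly positive on $L_*$. Moreover,

$$-h_u(s)(u-u^0(s))\ge c\operatorname{dist}(u,P_*)$$

holds at the vertices of $P$, and hence on all of $P$ by convexity. A finite covering of $[0,T]$ proves (i).

Write $u-u^0(s)=v=v'+v''$, with $v'\in L(s)$ and $v''\perp L(s)$. By (17), $e/\omega\ge c|v''|+c|v'|^2-C|v||v''|-o(|v|^2)$. This gives (ii).

In (iii), a maximizer also maximizes over $P$ the gradient taken at that point, so it lies in $P_*$. Within the ball, the function is strictly concave on $P_*$. ∎

## 6. Analysis of the switching function near a corner

Fix a corner $\tau=\tau_k$ and omit the index $k$. Let $(z_j,\nu_j)$ be relaxed processes with $\gamma\to0$. Let their Pontryagin functions $H_j$ be defined by vectors $\psi_{1,j}\to-\vartheta\,l_{x_1}(p^0)$, where $\vartheta\ge0$. By Lemma 5.1, $h_j\to\vartheta h$.

Suppose that the controls pass from $u^-$ to $u^+$, in an arbitrary manner, inside intervals $[a_j,b_j]\ni\tau$ of lengths $0<\ell_j\to0$. Precisely, there are measurable functions $\chi_j$ with values in $[0,1]$, equal to $0$ for $s<a_j$ and to $1$ for $s>b_j$, such that for every $g\in C(U)$

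$$g(\nu_{j,s})-g(u^-)-\chi_j(s)[g]\to0\qquad\text{as }j\to\infty,\ s\to\tau,\tag{18}$$

outside a null set of $s$. Finally, take any $u_j^\pm\to u^\pm$ and put

$$\sigma^j(s)=H_j(s,x_j(s),u_j^+,\xi_j)-H_j(s,x_j(s),u_j^-,\xi_j).$$

**Lemma 6.1.** *In Case IV the derivative $\dot\sigma(\tau)$ exists. In all cases,*

$$\sigma^j(b_j)-\sigma^j(a_j)=\big(\vartheta\kappa A_j+o(1)\big)\,m(\ell_j),\tag{19}$$

*where the numbers $A_j$ lie between two positive constants depending only on $\alpha$.*

**Proof.** Write $a,b,\ell$ for $a_j,b_j,\ell_j$, omit $\xi_j$, and put $\hat\chi(r)=\chi_j(a+\ell r)$. By (7), (18) and Lemma 5.1,

$$\pi_j(s)=\vartheta\big(H_x^-+\chi_j(s)[H_x]\big)+o(1)\qquad(j\to\infty,\ s\to\tau).\tag{20}$$

*Case V.* Put $\bar\chi=\int_0^1\hat\chi\,dr$. From (5), (6) and (20) we get

$$x_j(b)-x_j(a)=\ell\big(f^-+\bar\chi[f]+R+o(1)\big),$$

$$H_j(b,x_j(a),u_j^\pm)-H_j(a,x_j(a),u_j^\pm)=\ell\big(\vartheta S^\pm-\vartheta(H_x^-+\bar\chi[H_x])f^\pm+o(1)\big).$$

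Changing the state argument from $x_j(a)$ to $x_j(b)$ adds $(\vartheta H_x^\pm+o(1))(x_j(b)-x_j(a))$. In the difference of the two expressions the terms with $\bar\chi$ cancel. This gives (19) with $A_j=1$.

From now on $\alpha<1$. We first derive two formulas for increments.

*Increment of the state.* For any $t_j>a$ with $t_j\to\tau$, we claim that

$$x_j(t_j)-x_j(a)=[f]\int_a^{t_j}K(t_j-s)\chi_j(s)\,ds+o\big((t_j-a)^\alpha\big).\tag{21}$$

Put $d=t_j-a$. The terms of (4) with $i\ge2$ contribute $O(d^{\alpha_i})$. Freezing the first argument of $f_1^\xi$ at $a$ costs $O(d)$. After the substitution $s=a+rd$, what remains is

$$d^\alpha\int_{-a/d}^1\big(K(1-r)-K(-r)\big)\,f_1^{\xi_j}(a,s,x_j(s),\nu_{j,s})\,dr .$$

The function $K(1-r)-K(-r)$ belongs to $L_1(\mathbb R)$. Its integral is $\lim_{M\to\infty}((M+1)^\alpha-M^\alpha)/\alpha=0$. The second factor is bounded, and by (18) it equals $f^-+\chi_j(s)[f]+o(1)$, locally uniformly in $r$. Since $\chi_j=0$ to the left of $a$, we obtain (21).

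*Increment of $H_j$ in time.* The first term of (6) is $C^1$ in $s$ for $s<T$. For fixed $(x,u)$, the second term and its $x$-derivative are sums of functions

$$Y(s)=\int_s^T\pi_j(t)K_i(t-s)g(t,s)\,dt,\qquad g\in C^1 .$$

For any constant $Y_0$,

$$\begin{aligned}
Y(b)-Y(a)={}&\int_a^T\big(K_i(t-b)-K_i(t-a)\big)\big(\pi_j(t)g(t,a)-Y_0\big)\,dt\\
&+Y_0\,\frac{(T-b)^{\alpha_i}-(T-a)^{\alpha_i}}{\alpha_i}\\
&+\int_b^T\pi_j(t)K_i(t-b)\big(g(t,b)-g(t,a)\big)\,dt .
\end{aligned}\tag{22}$$

This formula and the following bounds hold for any $a<b$ bounded away from $T$. For bounded $Y_0$, the last two terms are $O(\ell)$. So is the part $t>a+\varepsilon$ of the first term, for fixed $\varepsilon>0$. The whole increment is $O(\ell^{\alpha_i})$.

*Case I.* Only the term $i=1$ matters. Take $g=f_1^{\xi_j}(\cdot,\cdot,x_j(a),u_j^\pm)$ and $Y_0=\vartheta H_x^+f^\pm$. Substitute $t=a+\ell r$ and use (20). Since $1-\hat\chi$ vanishes for $r>1$,

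$$H_j(b,x_j(a),u_j^\pm)-H_j(a,x_j(a),u_j^\pm)=\ell^\alpha\Big(\vartheta[H_x]f^\pm\int_0^1K(r)(1-\hat\chi)\,dr+o(1)\Big).$$

Now change the state argument as in Case V, using (21) with $t_j=b$. This gives (19) with

$$A_j=\int_0^1\Big((1-r)^{\alpha-1}\hat\chi(r)+r^{\alpha-1}\big(1-\hat\chi(r)\big)\Big)\,dr .$$

Both powers are at least $1$. Hence $1\le A_j\le2/\alpha$, whatever $\hat\chi$ is.

*Separated systems.* Now $H_{j,x}$ does not depend on $u$, and $\sigma^j$ does not contain $x_j$ explicitly. Also $\pi_j\to\vartheta\pi$ locally uniformly on $[0,T)$. Take $Y_0=\pi_j(a)g(a,a)$.

Suppose that the $\pi_j$ are bounded in the Hölder space $C^\delta$, locally on $[0,T)$. Substituting $t=a+\ell r$, we see that the first term of (22) is $O(\ell^{\alpha_i+\delta})$, $O(\ell\log(1/\ell))$ or $O(\ell)$, according as $\alpha_i+\delta$ is less than, equal to, or greater than $1$.

Since $x_j$ and $H_{j,x}(\cdot,x)$ are locally bounded in $C^\alpha$, equation (7) allows us to take $\delta=\alpha$. For a linear system $H_{j,x}$ does not depend on $x$ either, and by iterating the estimate we may take any $\delta<1$.

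*Case IV.* We can choose $\delta$ with $\alpha+\delta>1$. Apply (22) to the summands of $\sigma^j$ and divide by $\ell$. The part $t<a+\varepsilon$ of the first term is $O(\varepsilon^{\alpha+\delta-1})$ for large $j$. All other terms converge to $\vartheta$ times limits that depend only on $w^0$, $\lambda^0$ and $\varepsilon$.

Letting $\varepsilon\to0$, we find that $(\sigma^j(b)-\sigma^j(a))/\ell\to\vartheta\kappa'$, where $\kappa'$ is independent of the sequences. For the constant sequence $w^0$, with $u_j^\pm=u^\pm$, this says that $\dot\sigma(\tau)$ exists and equals $\kappa'$. So (19) holds with $A_j=1$.

*Cases II and III.* By the estimate with $\delta=\alpha$, the terms $i\ge2$ contribute $o(m(\ell))$ to (19). The same estimate gives $H_{j,x}(t,x)-H_{j,x}(a,x)=o((t-a)^\alpha)$. Therefore, as $j\to\infty$ and $t\to\tau$ with $t>a$,

$$\pi_j(t)-\pi_j(a)=\vartheta H_{xx}\big(x_j(t)-x_j(a),\,\cdot\,\big)+o((t-a)^\alpha).$$

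In the term $i=1$ of $\sigma^j$ we have $g(a,a)\to[f]$. Hence, by (21),

$$\pi_j(t)g(t,a)-Y_0=\vartheta\kappa\int_a^tK(t-s)\chi_j(s)\,ds+o((t-a)^\alpha).$$

Insert this into (22). Note that $\ell=o(m(\ell))$ and

$$\int_a^T|K(t-b)-K(t-a)|\,(t-a)^\alpha\,dt=O(m(\ell)).$$

Splitting the integral at $a+\varepsilon$, and letting first $j\to\infty$ and then $\varepsilon\to0$, we obtain

$$\sigma^j(b)-\sigma^j(a)=\vartheta\kappa\,\ell^{2\alpha}\int_0^{1/\ell}\big(K(r-1)-K(r)\big)X(r)\,dr+o(m(\ell)),$$

where $X(r)=\int_0^rK(r-r')\hat\chi(r')\,dr'$.

If $\alpha=\frac12$, then for large $r$ we have $X(r)=2\sqrt r+O(1)$ and $K(r-1)-K(r)=\frac12r^{-3/2}+O(r^{-5/2})$. The integral equals $\log(1/\ell)+O(1)$, and (19) holds with $A_j=1$.

If $\alpha<\frac12$, the integral over $(0,\infty)$ converges absolutely and uniformly in $j$. For $d\neq0$ put

$$W(d)=\int_0^\infty K(r)K(r+|d|)\,dr=\mathrm B(\alpha,1-2\alpha)\,|d|^{2\alpha-1}.$$

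By Fubini's theorem our integral over $(0,\infty)$ equals $\int_0^\infty\hat\chi(r)\big(W(1-r)-W(r)\big)\,dr$. The part $r>1$ contributes $\int_0^1W\,dr$. So (19) holds with

$$A_j=\int_0^1\big(W(1-r)\hat\chi+W(r)(1-\hat\chi)\big)\,dr\in\big[W(1),\,W(1)/\alpha\big].\qquad∎$$

We now apply the lemma to the constant sequence $w^0$.

**Lemma 6.2.** *Condition a) implies b). If L) holds, then a⁺) and b⁺) together are equivalent to the existence of $c>0$ such that*

$$e(s,u)\ge c\,\omega(s)\Gamma(s,u)\qquad\text{for all }s\in[0,T),\ u\in U.\tag{23}$$

**Proof.** Take $a_j=\tau$, $b_j=\tau+\ell_j$, $u_j^-=u^-$ and $u_j^+=u^0(b_j)$. Under a), we have $\sigma^j(a_j)\le0$ and $\sigma^j(b_j)=e(b_j,u^-)\ge0$. So $\kappa\ge0$ by (19).

Inequality (23) implies a⁺) by continuity. It also gives $\sigma^j(b_j)\ge c'm(\ell_j)$, and hence $\kappa>0$.

Conversely, assume a⁺) and b⁺), and suppose that $e/\omega<\Gamma/j$ at points $(s_j,u_j)$. By a⁺), a subsequence converges to a point of the closed graph of $u^0$. By Lemma 5.4(ii), $|u_j-u^0(s_j)|$ is bounded away from zero. Hence, along a subsequence, $s_j$ tends to a corner from one side, say $s_j\ge\tau$, and $u_j\to u^-$. For large $j$, Lemma 6.1 on $[\tau,s_j]$ and Lemma 5.4(ii) give

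$$\begin{aligned}
e(s_j,u_j)&\ge H(s_j,u^+)-H(s_j,u_j)\ge e(\tau,u_j)+c\,m(s_j-\tau)\\
&\ge c\big(|u_j-u^-|^2+m(s_j-\tau)\big).
\end{aligned}$$

This is a contradiction. ∎

## 7. From strong variations to weak ones

**Proposition 7.1.** *Let Assumption N and conditions L), a⁺), b⁺) hold; the endpoint functions need only be $C^1$ here. Let $0\le c_j\to0$. Suppose there are admissible balanced relaxed processes $w_j$ with $E(w_j)\to0$ and*

$$J-J^0<c_jE.\tag{24}$$

*Then, along a subsequence, (24) also holds for some admissible ordinary processes $(z_j,u_j)$ with $|z_j|+\|u_j-u^0\|_\infty\to0$.*

**Proof.** *Step 1: auxiliary problems.* Minimize $J-c_jE$ over the admissible balanced relaxed processes with $E\le E(w_j)$. This set is compact and contains $w_j$. A minimizer $(z_j,\nu_j)$ therefore exists. It satisfies (24), and $\gamma(z_j,\nu_j)\to0$.

Apply Lemma 5.3. Let $\lambda^j$ be the multipliers of the cost and the endpoint constraints, $\mu_j\ge0$ that of the constraint on $E$, and $\beta^j\in\mathbb R^N$ those of (11). Normalize them by $|\lambda^j|+\mu_j+|\beta^j|=1$. Let $H_j$ be the Pontryagin function corresponding to $(z_j,\nu_j)$ and $\lambda^j$. By (16), for a.e. $s$ the measure $\nu_{j,s}$ is concentrated on the maximizers of

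$$\hat H_j(s,u)=H_j(s,x_j(s),u,\xi_j)+(\mu_j-\lambda_0^jc_j)H(s,u)-\sum_k\beta_k^j\,\mathbf 1_{I_k}(s)\,\zeta_k(u).$$

Stationarity in $z$ holds up to the term $2(\mu_j-\lambda_0^jc_j)z_j$, which tends to zero.

*Step 2: the limit multipliers.* Let $(\lambda^j,\mu_j,\beta^j)\to(\lambda,\mu,\beta)$ along a subsequence. By Lemma 5.1, $\hat H_j/\omega$ converges uniformly to $\hat H/\omega$, where

$$\hat H=H^\lambda+\mu H-\sum_k\beta_k\mathbf 1_{I_k}\zeta_k$$

and $H^\lambda$ corresponds to $w^0$ and $\lambda$. The value $u^0(s)$ maximizes $\hat H(s,\cdot)$ for a.e. $s$, and $\lambda$ satisfies the first two lines of (8).

Since $\zeta_k$ is constant near $u^0(s)$ for $s\in I_k$, it follows that $\lambda+\mu\lambda^0\in\Lambda$. By Assumption N, $\lambda=\lambda_0\lambda^0$, and so $H^\lambda=\lambda_0H$.

By continuity, both $u_k^-$ and $u_k^+$ maximize $\hat H(\tau_k,\cdot)$. As $H(\tau_k,u_k^-)=H(\tau_k,u_k^+)$, we get $\beta_k=0$. The normalization now gives

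$$\hat H=(\lambda_0+\mu)H,\qquad \lambda_0+\mu>0 .$$

By a⁺), there are $\varepsilon_j\to0$ such that every maximizer $u$ of $\hat H_j(s,\cdot)$ satisfies either $|u-u^0(s)|\le\varepsilon_j$, or

$$|s-\tau_k|\le\varepsilon_j\quad\text{and}\quad|u-\tilde u_k(s)|\le\varepsilon_j\qquad\text{for some }k .$$

*Step 3: one jump at each corner.* Fix $k$. For $s\in I_k$ put $\chi_j(s)=\zeta_k(\nu_{j,s})$, and let

$$a_j=\operatorname{ess\,inf}\{s\in I_k:\chi_j(s)>0\},\qquad b_j=\operatorname{ess\,sup}\{s\in I_k:\chi_j(s)<1\}.$$

The balance condition gives $a_j\le\tau_k\le b_j$. Step 2 gives $b_j-a_j\to0$ and (18).

Suppose that $\ell_j=b_j-a_j>0$ for infinitely many $j$. The function $\hat H_j$ is continuous on $I_k\times U$. Hence $\hat H_j(a_j,\cdot)$ has a maximizer $u_j^+\to u_k^+$, and $\hat H_j(b_j,\cdot)$ has a maximizer $u_j^-\to u_k^-$. Consequently,

$$\Big(\hat H_j(s,u_j^+)-\hat H_j(s,u_j^-)\Big)\Big|_{s=a_j}^{s=b_j}\le0 .$$

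The terms with $\beta^j$ cancel in this expression. Lemma 6.1 applies to $H_j$, with $\vartheta=\lambda_0$. It also applies to $H$ and the constant sequence $w^0$, because $\tau_k\in[a_j,b_j]$. So the left side is at least

$$\big(c(\lambda_0+\mu)\kappa_k+o(1)\big)\,m(\ell_j)$$

with $c>0$. This is positive for large $j$, a contradiction.

Thus $a_j=b_j=\tau_k$ for all $k$ and all large $j$. For a.e. $s$, the measure $\nu_{j,s}$ is then concentrated within $\varepsilon_j$ of $u^0(s)$. Near $u^0(s)$, the functions $\hat H_j(s,\cdot)/((\lambda_0+\mu)\omega(s))$ converge to $h(s,\cdot)$ in $C^2$, uniformly in $s$. By Lemma 5.4(iii), $\nu_{j,s}$ is a Dirac measure. ∎

## 8. The second variation. Proofs of Theorems 4.1–4.3

**Lemma 8.1.** *The operator $y\mapsto\bar x$ is compact into $L_2(\omega\,ds)$, and $y\mapsto\Pi\bar x(T)$ is bounded. For processes $(z,u^0+v)$ with $|z|+\|v\|_\infty\to0$ and $y=(z,v)$, each endpoint function $g$ satisfies $g(p)-g(p^0)=g'\bar p+o(\|y\|)$, and*

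$$l(p)-l(p^0)=\int_0^T|H_uv|\,ds+\tfrac12\Omega(y)+o(\|y\|^2).\tag{25}$$

**Proof.** Consider a Volterra operator whose kernel is bounded by $K(t-s)$. By the Cauchy–Schwarz inequality, its part with $t-s<\varepsilon$ maps $v$ to a function whose square is at most $\alpha^{-1}\varepsilon^\alpha\,\mathcal I|v|^2$. By (14), this part has norm $O(\varepsilon^{\alpha/2})$ in $L_2(\omega\,ds)$. The other part has a bounded kernel and is a Hilbert–Schmidt operator. So the operator is compact, and hence so is $y\mapsto\bar x$. Moreover,

$$|\Pi\bar x(T)|\le C|\bar z|+C\int_0^T\omega\,(|\bar x|+|v|)\,ds\le C\|y\| .$$

Put $\delta x=x-x^0$. The resolvent estimate gives

$$|\delta x|\le C(|z|+\mathcal I|v|),\qquad |\delta x-\bar x|\le C\,\mathcal I\big(|\delta x|^2+|v|^2+|z|^2\big).$$

Hence $\delta x-\bar x=o(\|y\|)$ in $L_2(\omega\,ds)$, and then also $\Pi(\delta x-\bar x)(T)=o(\|y\|)$. By (15) and (8),

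$$l'(p^0)(p-p^0)=-\int_0^T\big(H(s,x,u^0+v,\xi)-H(s,x^0,u^0,0)-H_x\delta x-H_\xi\xi\big)\,ds .$$

Now (25) follows from Taylor's formula, the uniform continuity of $h''$, and the inequality $H_uv\le0$. ∎

**Lemma 8.2.** *Let Assumption N hold and let $c\ge0$. Suppose that $J-J^0\ge c\|y\|^2$ for all admissible processes $(z,u^0+v)$ with $|z|+\|v\|_\infty$ small. Then $\Omega(y)\ge2c\|y\|^2$ on $\mathcal C$.*

**Proof.** Let $y=(\bar z,v)\in\mathcal C$. Assume first that $v$ is bounded and that $u^0(s)+\varepsilon v(s)\in P(s)$ a.e. for some $\varepsilon>0$. Apply Lemma 5.3 to the cost $J-c\|\cdot\|^2$, on the convex set of uniformly small variations that keep the control in $U$, with a small multiple of $y$ as the direction. This is permitted, since $\varphi_0'\bar p=l'\bar p=0$ by (16). The resulting multiplier lies in $\Lambda$, so it is a positive multiple of $\lambda^0$. By (25), the second-order inequality reads $\Omega(y)\ge2c\|y\|^2$.

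It remains to show that such directions are dense in $\mathcal C$. For an arbitrary $y\in\mathcal C$, the sets

$$D_n=\{s:\ |v(s)|\le n,\ \ u^0(s)+v(s)/n\in P(s)\}$$

increase to a set of full measure, because each $P(s)$ is a polytope. For a scalar function $b\in L_\infty$, let $\mathcal Ab$ be the vector $\Pi\bar x(T)$ corresponding to the direction $(0,bv)$.

The finite-dimensional spaces $\mathcal A(L_\infty(D_n))$ stabilize at some $n_0$. The vectors $\mathcal A(1-\mathbf 1_{D_n})$ belong to the limit space and tend to zero. So they equal $\mathcal Ab_n$ for some $b_n\in L_\infty(D_{n_0})$ with $\|b_n\|_\infty\to0$.

For large $n$, the directions $(\bar z,(\mathbf 1_{D_n}+b_n)v)$ are of the type already treated. They give the same $\Pi\bar x(T)$ as $y$, so they lie in $\mathcal C$, and they converge to $y$. ∎

**Proof of Theorem 4.1.** A strong minimum is an extended weak minimum, and the latter is a weak minimum in Problem B. So c) follows from Lemma 8.2 with $c=0$.

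To prove a), let $Q$ consist of the pairs $(z,\nu)$ in which $z$ is small and $\nu_s=\sum b_i\delta_{u_i(s)}$ is a finite mixture of ordinary controls with constant weights. Suppose that no multiplier as in the first part of Lemma 5.3 exists. Its proof then gives families $q_\varepsilon(\varsigma)$ of mixtures of finitely many fixed controls $u_i$, with weights $b_i(\varsigma)$ continuous in $\varsigma$.

Fix a small $\varepsilon$. Cut $[0,T]$ into $n$ equal intervals, divide each of them in the proportions $b_i(\varsigma)$, and use $u_i$ on the $i$-th part. These ordinary controls depend continuously on $\varsigma$ in measure. As $n\to\infty$ they converge weakly\* to the mixtures, uniformly in $\varsigma$, so the states converge uniformly as well.

For large $n$, the Brouwer argument therefore gives an admissible ordinary process with $J<J^0$. Since $\varepsilon$ is arbitrarily small, this contradicts the strong minimum.

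So a multiplier exists. By (16), it satisfies the maximum condition and belongs to $\Lambda$. Assumption N and the continuity of $h$ give a), and Lemma 6.2 gives b). ∎

**Proof of Theorem 4.3.** Each property in the list clearly implies the preceding one. Suppose that $w^0$ is not a relaxed strong minimum. By Lemma 5.2(ii), there are admissible balanced relaxed processes with $E\to0$ and $J<J^0$. Proposition 7.1 with $c_j=0$ shows that $w^0$ is not a weak minimum in Problem B. ∎

**Proof of Theorem 4.2(i).** With sums taken over $i\ge1$, put

$$Z(p)=|\eta|^2+\sum_{\lambda_i^0>0}\varphi_i^2+\sum_{\lambda_i^0=0}\max(\varphi_i,0)^2,\qquad J_M=l+MZ .$$

The function $J_M$ is $C^1$, with $J_M(p^0)=J^0$ and $J_M'(p^0)=l'(p^0)$. For admissible $p$ near $p^0$ we have $J_M\le J$.

We claim that, for some $M$ and $c>0$,

$$J_M-J^0\ge cE\tag{26}$$

for all processes $(z,u^0+v)$, admissible or not, with $|z|+\|v\|_\infty$ small.

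If not, there are $y_j=(z_j,v_j)\ne0$ with $|z_j|+\|v_j\|_\infty\to0$ and $l-J^0+jZ<E/j$. Put $\varepsilon_j=\|y_j\|$. Since $E=\int|H_uv_j|\,ds+O(\varepsilon_j^2)$, formula (25) gives

$$\Big(1-\frac1j\Big)\int_0^T|H_uv_j|\,ds+\tfrac12\Omega(y_j)+jZ(p_j)\le o(\varepsilon_j^2).$$

Hence

$$\int_0^T|H_uv_j|\,ds=O(\varepsilon_j^2),\qquad Z(p_j)=o(\varepsilon_j^2),\qquad \limsup_j\Omega(y_j/\varepsilon_j)\le0 .$$

Let $y$ be the weak limit of a subsequence of $y_j/\varepsilon_j$. The first two relations and Lemma 8.1 show that $y\in\mathcal C$. Let $v_j'(s)$ be the orthogonal projection of $v_j(s)/\varepsilon_j$ onto $L(s)$. By (17),

$$\int_0^T\omega\,|v_j/\varepsilon_j-v_j'|^2\,ds\le C\varepsilon_j^{-2}\|v_j\|_\infty\int_0^T|H_uv_j|\,ds\to0 .$$

The form $-\int H_{uu}(v,v)\,ds$ is coercive on functions with values in $L(s)$. The rest of $\Omega$ is weakly sequentially continuous, by Lemma 8.1. Therefore $\Omega(y)\le0$, and c⁺) gives $y=0$. The rest of $\Omega$ then tends to zero along the sequence, so $v_j'\to0$ strongly. Thus $\|y_j/\varepsilon_j\|\to0$, which is impossible. This proves (26).

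Now consider the problem of minimizing $J_M$ without endpoint constraints. It satisfies Assumption N and has the same function $H$. By Proposition 7.1 with $c_j=1/j$, inequality (26) extends, with a smaller constant, to all balanced relaxed processes with small $E$.

By Lemma 6.2, $\gamma\le CE$, and $E$ is small whenever $\gamma$ is. Since $J\ge J_M$ on nearby admissible processes, we obtain (13). Finally, $\gamma$ vanishes only at $w^0$, so Lemma 5.2(ii) turns (13) into a strict relaxed strong minimum. ∎

**Proof of Theorem 4.2(ii).** Processes $(z,u^0+v)$ with $\|v\|_\infty$ small are balanced and satisfy $\gamma\ge c\|y\|^2$. So Lemma 8.2 gives c⁺).

By (13) and Lemma 5.2(i), we have $J\ge J^0$ for all admissible relaxed processes with small $\gamma$, balanced or not. Lemma 5.3 and Assumption N then give a). In particular, $H(\tau_k,u_k^-)=H(\tau_k,u_k^+)$.

Next apply Lemma 5.3 at $w^0$ to the cost $J-c\gamma$, with the endpoint constraints and (11). We obtain $(\lambda,\beta)\ne0$ such that $\lambda$ satisfies the first two lines of (8), and for a.e. $s$ the value $u^0(s)$ maximizes

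$$H^\lambda+\lambda_0c\,\omega\Gamma-\sum_k\beta_k\mathbf 1_{I_k}\zeta_k .$$

The last two terms have zero $u$-derivative at $u^0(s)$. Hence $\lambda\in\Lambda$ and $\lambda=\lambda_0\lambda^0$. Comparing the values at $(\tau_k,u_k^\pm)$, we find $\beta_k=0$. Thus $\lambda_0>0$, and we have obtained (23). By Lemma 6.2, a⁺) and b⁺) hold. ∎

**Comments on the corner condition.** Let $0<\alpha<1$, $\kappa\ge0$ and $U=\{0,1\}$. On the fixed interval $[0,2]$ consider the problem

$$x_1=\mathcal Iu,\qquad x_2=\mathcal I\big((1-u)x_1\big),\qquad J=\int_0^2\big((1-s)u+\kappa(1-u)x_1-x_2^2\big)\,ds\to\min .$$

Here $\omega=1$. Let $u^0$ switch from $0$ to $1$ at $s=1$. For a single such switch at $1+\xi$ we have $x_2=0$ and $J=J^0+\xi^2/2$. So $w^0$ is an extended weak minimum, and Assumption N and c⁺) hold.

The adjoint equation gives $\pi_2=0$ and $\pi_1=-\kappa(1-u^0)$. Therefore

$$\sigma(s)=s-1+\frac\kappa\alpha\operatorname{sign}(s-1)\,|s-1|^\alpha .$$

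Thus a⁺) holds, and the corner number equals $\kappa$.

If $\kappa>0$, Theorem 4.2 gives a strict strong minimum. In the original time, the Weierstrass integral of the shifted control is

$$\frac{\xi^2}2+\frac{\kappa\,|\xi|^{1+\alpha}}{\alpha(1+\alpha)},$$

which is of lower order than the increment $\xi^2/2$ of the cost. So the cost does not dominate any positive multiple of this integral, and the balance condition in (13) cannot be dropped.

If $\kappa=0$, the switching function is $s-1$. It has a simple zero, and the induced problem has a positive Hessian. For ODEs these are the sufficient conditions of [3, 17].

Now let $u_\varepsilon=1$ on $(1-\varepsilon,1)\cup(1+\varepsilon,2)$ and $u_\varepsilon=0$ elsewhere. On $(1,1+\varepsilon)$ we have $x_1\ge\varepsilon^\alpha/2$ and $x_2(t)\ge\varepsilon^\alpha(t-1)^\alpha/2$. Hence

$$J(u_\varepsilon)-J^0\le\varepsilon^2-\varepsilon^{1+4\alpha}/12 .$$

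For $\alpha<1/4$ and small $\varepsilon$ this is negative, so there is no strong minimum. Thus b⁺) cannot be replaced by the classical slope condition in Theorem 4.2(i) or in Theorem 4.3.

**Comments on mixed constraints.** Replace $u\in U$ by finitely many equalities and inequalities for $C^3$ functions $g(t,x,u)$. Assume that they define a compact set over a compact neighborhood of the graph of $x^0$. Assume also that the $u$-gradients of the active constraints are linearly independent there, which is stronger than the assumption in [12]. Then the classical trivialization argument of Ehresmann reduces the problem to Problem A.

Indeed, put $q=(t,x)$. Near each point of the constraint set there is a $C^2$ matrix $B(q,u)$ with $g_q+g_uB=0$ for all constraints active at that point. Shrink the neighborhoods so that the other constraints stay inactive, and glue these matrices by a partition of unity. Along any path $q(\cdot)$, the flow of $\dot u=B\dot q$ then maps the control sets $U(q)$ bijectively onto each other.

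Choose a smooth curve $\tilde x$ uniformly close to $x^0$. Follow its graph from time $0$ to time $t$, and then the segment from $\tilde x(t)$ to $x$. This defines a $C^2$ family of diffeomorphisms $\Psi(t,x,\cdot)$ taking the fixed locally polyhedral set $U=U(0,\tilde x(0))$ onto $U(t,x)$.

The substitution $u=\Psi(t,x,u')$ preserves the form (2), the piecewise continuity of the control, and the notions of minimum in Definitions 2.1 and 2.2. Theorems 4.1–4.3 therefore apply, with their conditions written for the transformed system.
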